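\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{bbm}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\Qbar}{\overline{Q}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\allowdisplaybreaks

\title{A Short Backlog Analysis of Bandit-Based Rate Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the main theorem of Wijewardena, Asgari,
and Neely on serving a queue with ACK/NACK feedback when the slack
$\varepsilon$ of the system is unknown. We keep their phased UCB algorithm
and recover their bounds for every choice of parameters, constants included.
The proof compares the queue with an auxiliary queue of constant negative
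drift. On each sample path, the excess of the first over the second is fed by
the service lost to learning and drains at a fixed rate, so its sum over time
is at most the area of a triangle. What remains is the textbook count of how
often UCB selects a suboptimal arm. The same argument improves the
horizon-uniform bound on the time-average expected queue size from
$\mathcal{O}(\log^{3.5}(1/\varepsilon)/\varepsilon^{3})$ to
$\mathcal{O}(\log^{1.5}(1/\varepsilon)/\varepsilon^{2})$. This matches their
$\Omega(1/\varepsilon^2)$ converse up to a logarithmic factor, as they
conjectured was possible.
\end{abstract}

\section{Introduction}
A transmitter that learns its rate from acknowledgments pays for each poor
choice in backlog. Wijewardena, Asgari, and Neely~\cite{WAN} studied this
cost when the rate ranges over $[0,1]$ and the slack $\varepsilon$ between the
arrival rate and the best mean service rate is unknown. Their algorithm
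restarts UCB on successively finer grids, in phases of doubling length. Their
main theorem bounds the time-average expected queue size at every horizon,
and after tuning it gives
$\mathcal{O}(\log^{3.5}(1/\varepsilon)/\varepsilon^3)$.

The proof in~\cite{WAN} takes the quadratic drift of the actual queue. This
produces products of backlogs and confidence widths, and most of the work
goes into separating the two factors. It uses H\"older's inequality, a norm
inequality for slowly varying sequences, an implicit inequality for the total
backlog, and a truncation of the horizon to remove a boundary term. These
products never arise in our proof. We take the drift only of an auxiliary
queue whose mean increment does not depend on the decisions, and we bound the
effect of learning by a telescoping sum.

\noindent\textbf{Contributions:}
\begin{enumerate}
\item We prove an inequality, valid for any policy, that converts a bound on
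the total service deficit into a bound on the time-average queue size
(Lemma~\ref{lem:queue}). One argument covers short and long horizons.
\item We deduce both parts of \cite[Theorem~1]{WAN} over their full range of
parameters (Theorem~\ref{thm:main}). The only outside result used is
Hoeffding's inequality.
\item For the parameters chosen in~\cite{WAN}, we obtain the uniform bound
$\mathcal{O}(\log^{1.5}(1/\varepsilon)/\varepsilon^2)$
(Corollary~\ref{cor:main}). This implies \cite[Corollary~1.1]{WAN} and proves
the conjecture in the conclusion of that paper.
\end{enumerate}

\subsection{Related Work}
Queueing bandits were introduced in~\cite{KSJS}. Busy-period arguments are
common in this area; see, for example, \cite{SSM,LK}. The closest method to
ours is that of Freund, Lykouris, and Weng~\cite{FLW} for finitely many
servers. Their analysis has two stages. For short horizons, they couple the
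queue with a nearly optimal one and bound the difference by the
\emph{satisficing regret}~\cite{RV}, which ignores the loss from nearly
optimal arms. For long horizons, a separate Lyapunov analysis gives a bound
in terms of the second moment of that regret. The known-$\varepsilon$ analysis
in~\cite{WAN} follows the same plan, and the unknown-$\varepsilon$ analysis
there adapts drift techniques from~\cite{HGH}.

We take the coupling and the satisficing regret from~\cite{FLW}, and our
auxiliary queue is the one in the first stage of the known-$\varepsilon$
analysis of~\cite{WAN}. Our change is to measure the regret against a level
\emph{above} the service rate of the auxiliary queue. The difference between
the queues then drains whenever it is positive, and no second stage is
needed. The other ingredients are standard: the quadratic drift
bound~\cite{Neely}, the counting argument for UCB~\cite{ACF}, and the rounding
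argument from posted-price auctions~\cite{KL}. Table~\ref{tab:comp} compares
the guarantees.

\begin{table}[t]
\centering
\caption{Time-average expected queue size for rates in $[0,1]$. The first two
rows concern the same algorithm, with $C=0.04$ and $\delta=1/6$.}
\label{tab:comp}
\small
\begin{tabular}{lccc}
\toprule
\textbf{Work} & \textbf{Slack} & \textbf{Worst horizon} &
\textbf{Limit superior}\\
\midrule
This paper & Unknown &
$\mathcal{O}(\log^{1.5}(1/\varepsilon)/\varepsilon^2)$ &
$\le 1+3/\varepsilon$\\
\cite[Corollary~1.1]{WAN} & Unknown &
$\mathcal{O}(\log^{3.5}(1/\varepsilon)/\varepsilon^3)$ &
$\le 130/\varepsilon$\\
\cite[Theorem~3]{WAN} & Known &
$\mathcal{O}(\log(1/\varepsilon)/\varepsilon^2)$ & --\\
\cite[Theorem~2]{WAN} (converse) & Either &
$\Omega(1/\varepsilon^2)$ & --\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
We write $[1:n]=\{1,\dots,n\}$ and $[x]_+=\max\{x,0\}$. Logarithms are
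natural unless a base is shown.

\section{System Model}\label{sec:model}
The model is that of~\cite{WAN}. In slot $t\in\{1,2,\dots\}$, the transmitter
picks a rate $V(t)\in[0,1]$ based on the past. An amount $A(t)$ of data
arrives, and the channel has capacity $C(t)$. The transmitter learns whether
$V(t)\le C(t)$, and hence learns the service
$S(t)=V(t)\ind\{V(t)\le C(t)\}$. The backlog satisfies
\begin{align}\label{eq:queue}
Q(1)=0,\qquad Q(t+1)=[Q(t)+A(t)-S(t)]_+ .
\end{align}
The quantity to be bounded is
$\Qbar(H)=\frac1H\sum_{t=1}^H\EE\{Q(t)\}$. There are two assumptions.
\begin{enumerate}
\item[\textbf{A1}] The sequences $\{A(t)\}$ and $\{C(t)\}$ are independent,
and each is i.i.d.\ with values in $[0,1]$. Write $\lambda=\EE\{A(1)\}$.
\item[\textbf{A2}] The mean service $g(r)=r\,\PP\{C(1)\ge r\}$ has a maximizer
$r^*\in[0,1]$, and $g(r^*)\ge\lambda+\varepsilon$ for some $\varepsilon>0$.
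\end{enumerate}
In particular, $\lambda+\varepsilon\le1$. The first lemma bounds the loss
from restricting the rate to a grid.

\begin{lemma}\label{lem:grid}
For every $d\in\mathbb{N}$, we have
$\max_{k\in[1:d]}g(k/d)\ge\lambda+\varepsilon-1/d$.
\end{lemma}
\begin{proof}
Let $k=\lfloor dr^*\rfloor$. If $k=0$, then
$\lambda+\varepsilon\le g(r^*)\le r^*<1/d$ and the right side is negative.
Otherwise $g(k/d)\ge(r^*-1/d)\,\PP\{C(1)\ge r^*\}\ge g(r^*)-1/d$.
\end{proof}

\noindent\textbf{Organization.} Section~\ref{sec:unknown} recalls the
algorithm, states the bounds, and proves the theorem. The Appendix computes
the constants in the corollary.

\section{Unknown $\varepsilon$}\label{sec:unknown}
The algorithm of~\cite{WAN} has parameters $C\in(0,1)$ and
$\delta\in(0,1/2)$. The length, grid size, and confidence parameter of phase
$l\ge1$ are
\begin{align*}
T_l=2^{l+2},\qquad
d_l=\bigl\lceil CT_l^{1/2-\delta}\bigr\rceil,\qquad
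\kappa_l=(7-2\delta)\log T_l .
\end{align*}
Phase $l$ begins in slot $T_l-7$, and $\kappa_l\ge6\log8>12$.

\begin{algorithm}[H]
\caption{Phased UCB of~\cite{WAN} (Parameters $C,\delta$)}\label{alg:ucb}
\DontPrintSemicolon
\For{$l=1,2,\dots$}{
  Set $N_k\gets0$ and $\bar\mu_k\gets0$ for all arms $k\in[1:d_l]$.\;
  \For{each of the $T_l$ slots $t$ of phase $l$}{
    Select an arm $k$ that maximizes the index
    $\bar\mu_k+\frac12\sqrt{\kappa_l/\max\{1,N_k\}}$.\;
    Transmit at rate $V(t)=k/d_l$ and observe $S(t)$.\;
    Set $\bar\mu_k\gets(N_k\bar\mu_k+S(t))/(N_k+1)$, then
    $N_k\gets N_k+1$.\;
  }
}
\end{algorithm}

\subsection{Performance Bounds of the Algorithm}
Part 1 below is exactly \cite[Theorem~1-1]{WAN}, with its last two terms
written as one. Part 2 sharpens the constant in \cite[Theorem~1-2]{WAN}.

\begin{theorem}\label{thm:main}
For all $C\in(0,1)$ and $\delta\in(0,1/2)$, Algorithm~\ref{alg:ucb} has the
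following properties.
\begin{enumerate}
\item Let $H\in\mathbb{N}$, $\gamma>1$, $q\in(1,2)$, and $1/p+1/q=1$. With
$\theta=(\gamma-1)\varepsilon/\gamma$,
\begin{align}\label{eq:main}
\Qbar(H)&\le\frac{65\times2^{\frac{2}{p-1}}}{\theta}
+\Bigl(2^{\frac{p+1}{p-1}}+2\Bigr)
 \Bigl(\frac{\gamma}{\varepsilon C}\Bigr)^{\frac{2}{1-2\delta}}+1
\nonumber\\
&\quad+\frac{2^{2q+3}(7-2\delta)^q\log^{q+2}(2H)\,H^{1-q}}
{\theta^{2q}(1-q/2)^2}\Bigl(C^q(2H)^{\frac q2-\delta q}+1\Bigr).
\end{align}
\item In the limit,
\begin{align*}
\limsup_{H\to\infty}\Qbar(H)\le1+\frac3\varepsilon
\le\frac{65\times2^{\frac{2-4\delta}{1+2\delta}}}{\varepsilon}.
\end{align*}
\end{enumerate}
\end{theorem}

The proof also yields the following bound, which is derived in the Appendix.

\begin{corollary}\label{cor:main}
With $C=0.04$ and $\delta=1/6$, Algorithm~\ref{alg:ucb} satisfies, for all
$H\in\mathbb{N}$,
\begin{align}\label{eq:cor}
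\Qbar(H)\le\frac{400000+7000\log^{1.5}(1/\varepsilon)}{\varepsilon^2}.
\end{align}
\end{corollary}

Since $\log^{1.5}(1/\varepsilon)\le1/\varepsilon$, the right side is at most
$407000/\varepsilon^3$. It is therefore smaller than the bound
$1+267/\varepsilon+(16846843+2675\log^{3.5}(1/\varepsilon))/\varepsilon^3$
of \cite[Corollary~1.1]{WAN}. The limiting bound $130/\varepsilon$ of that
corollary follows from Theorem~\ref{thm:main}-2.

\subsection{Proof of Theorem~\ref{thm:main}}
Fix $\gamma>1$ and $H\in\mathbb{N}$, and define
\begin{align}\label{eq:defs}
\theta=\frac{(\gamma-1)\varepsilon}{\gamma},\qquad
G=\frac{4\varepsilon}{\gamma}
 \Bigl(\frac{\gamma}{\varepsilon C}\Bigr)^{\frac{2}{1-2\delta}},\qquad
M=\frac1\theta\sum_{l:\,T_l\le2H}d_l\kappa_l .
\end{align}
Note that $\theta<1$. The term $G$ will account for the service lost to
coarse grids, and $M$ for the service lost to exploration. We first deduce
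the theorem from the next lemma and then prove the lemma.

\begin{lemma}\label{lem:key}
Algorithm~\ref{alg:ucb} satisfies
\begin{align}
\Qbar(H)&\le1+\frac3\theta+G+\min\Bigl\{M,\frac{3M^2}{2\theta H}\Bigr\},
\label{eq:key1}\\
\Qbar(H)&\le1+\frac3\theta+\frac{3(G+M)^2}{2\theta H}.
\label{eq:key2}
\end{align}
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:main}-1}
As $\Qbar(1)=0$, assume $H\ge2$, so that $\log(2H)\ge1$. The terms $1$,
$3/\theta$, and $G$ of \eqref{eq:key1} are at most the third, first, and
second terms of \eqref{eq:main}, respectively. Put $x=C(2H)^{1/2-\delta}$.
The sum defining $M$ has at most $\log_2(2H)\le2\log(2H)$ terms, so
\begin{align}\label{eq:M}
M\le\frac2\theta(7-2\delta)\log^2(2H)\,(x+1).
\end{align}
Using $\min\{a,b\}\le a^{2-q}b^{q-1}$ and then \eqref{eq:M},
\begin{align*}
\min\Bigl\{M,\frac{3M^2}{2\theta H}\Bigr\}
\le M^q\Bigl(\frac{2}{\theta H}\Bigr)^{q-1}
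\le\Bigl(\frac2\theta\Bigr)^{2q-1}(7-2\delta)^q\log^{2q}(2H)\,
H^{1-q}(x+1)^q .
\end{align*}
This is at most the last term of \eqref{eq:main}, because $\theta<1$,
$2q\le q+2$, and $(x+1)^q\le2(x^q+1)$.\hfill$\square$

\subsubsection{Proof of Theorem~\ref{thm:main}-2}
The quantity $G$ does not depend on $H$, and $M=o(\sqrt H)$ by \eqref{eq:M}.
Hence \eqref{eq:key2} gives $\limsup_{H\to\infty}\Qbar(H)\le1+3/\theta$. Now
let $\gamma\to\infty$. The second inequality holds because
$\varepsilon\le1$.\hfill$\square$

\subsubsection{Proof of Lemma~\ref{lem:key}}
Let $\eta=\theta/3$, so that $\varepsilon=3\eta+\varepsilon/\gamma$. Define
the \emph{deficit} in slot $t$ by
\begin{align*}
D(t)=[\lambda+2\eta-g(V(t))]_+\in[0,1].
\end{align*}
The first step bounds the backlog in terms of the total deficit. It does not
use the form of the algorithm.

\begin{lemma}\label{lem:queue}
Suppose that $\sum_{t=1}^HD(t)\le U+m$, where $U\ge0$ is a random variable
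and $m\ge0$ is a constant. Then
\begin{align*}
\Qbar(H)\le\frac1\eta+\EE\{U\}+\min\Bigl\{m,\frac{m^2}{2\eta H}\Bigr\}.
\end{align*}
\end{lemma}
\begin{proof}
Let $\xi(t)=A(t)-S(t)-\lambda+g(V(t))$. Given $V(t)$ and the history before
slot $t$, this is $A(t)-S(t)\in[-1,1]$ minus its mean, so it has mean $0$ and
variance at most $1$. Define the auxiliary queue
\begin{align*}
Y(1)=0,\qquad Y(t+1)=[Y(t)+\xi(t)-\eta]_+ .
\end{align*}
Squaring gives
$\EE\{Y(t+1)^2\}\le\EE\{Y(t)^2\}-2\eta\,\EE\{Y(t)\}+\eta^2+1$. Summing over
$t\in[1:H]$ and using $\eta\le1$, we get
\begin{align}\label{eq:Y}
\frac1H\sum_{t=1}^H\EE\{Y(t)\}\le\frac1\eta .
\end{align}

Let $Z(t)=[Q(t)-Y(t)]_+$. If $Z(t+1)>0$, then $Q(t+1)>0$, and so
\begin{align*}
Q(t+1)&=Q(t)+A(t)-S(t)\le Q(t)+\xi(t)+D(t)-2\eta,\\
Y(t+1)&\ge Y(t)+\xi(t)-\eta .
\end{align*}
Subtracting cancels the noise and gives
\begin{align}\label{eq:Z}
Z(t+1)\le Z(t)+D(t)-\eta\,\ind\{Z(t+1)>0\}.
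\end{align}
This also holds when $Z(t+1)=0$. Since $Z(1)=0$, summing \eqref{eq:Z} shows
that the $j$-th positive term of $Z(1),\dots,Z(H)$ is at most $U+m-j\eta$.
Therefore
\begin{align}\label{eq:area}
\sum_{t=1}^HZ(t)\le HU+\sum_{j=1}^H[m-j\eta]_+
\le HU+\min\Bigl\{Hm,\frac{m^2}{2\eta}\Bigr\},
\end{align}
where $m^2/(2\eta)=\int_0^\infty[m-s\eta]_+\,ds$ is the area of a triangle.
As $Q(t)\le Y(t)+Z(t)$, the lemma follows from \eqref{eq:Y} and
\eqref{eq:area}.
\end{proof}

The second step bounds the deficit in one phase.

\begin{lemma}\label{lem:phase}
For each $l\ge1$, there is an event $\mathcal{G}_l$ of probability at least
$1-4/T_l^2$ on which
\begin{align*}
\sum_{t\text{ in phase }l}D(t)\le
T_l\Bigl[\frac1{d_l}-\frac\varepsilon\gamma\Bigr]_+
+\frac{d_l\kappa_l}{\theta}.
\end{align*}
\end{lemma}
\begin{proof}
Drop the subscript $l$ from $T_l,d_l,\kappa_l$. Let $\mu_k=g(k/d)$,
$\mu^*=\max_k\mu_k$, and $\Delta_k=\mu^*-\mu_k$. The successive services
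obtained from arm $k$ in this phase, continued by independent copies after
the phase ends, are i.i.d.\ in $[0,1]$ with mean $\mu_k$. Let $\mathcal{G}_l$
be the event that, for all $k\in[1:d]$ and $n\in[1:T]$, the average of the
first $n$ of them is within $\frac12\sqrt{\kappa/n}$ of $\mu_k$.

By Hoeffding's inequality~\cite{Hoeffding}, an average of $n$ i.i.d.\
variables in $[0,1]$ differs from its mean by more than $s$ with probability
at most $2e^{-2ns^2}$. Since $d\le2T^{1/2-\delta}$, a union bound gives
\begin{align*}
\PP\{\mathcal{G}_l^c\}\le2dTe^{-\kappa/2}=2dT^{-5/2+\delta}\le4/T^2 .
\end{align*}

On $\mathcal{G}_l$, the index of each arm is always at least its mean. This
includes untried arms, whose index is $\frac12\sqrt\kappa>1$. If arm $k$ is
selected after $n\ge1$ earlier selections, its index thus lies between
$\mu^*$ and $\mu_k+\sqrt{\kappa/n}$. Hence an arm with $\Delta_k>0$ is
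selected at most $1+\kappa/\Delta_k^2$ times.

Lemma~\ref{lem:grid} gives
$\mu_k\ge\lambda+3\eta+\varepsilon/\gamma-1/d-\Delta_k$. In a slot where arm
$k$ is selected, we therefore have
\begin{align*}
D(t)\le\Bigl[\frac1d-\frac\varepsilon\gamma\Bigr]_++[\Delta_k-\eta]_+ .
\end{align*}
The first term is the same in all $T$ slots. The second vanishes unless
$\Delta_k>\eta$, and then its sum over the selections of arm $k$ is at most
\begin{align*}
\Bigl(1+\frac{\kappa}{\Delta_k^2}\Bigr)(\Delta_k-\eta)
\le_{(a)}1+\frac{\kappa}{4\eta}
\le_{(b)}\frac{\kappa}{3\eta}=\frac\kappa\theta ,
\end{align*}
where (a) uses $\Delta_k\le1$ and $4\eta(\Delta_k-\eta)\le\Delta_k^2$, and
(b) uses $\kappa\ge12\eta$. Summing over the $d$ arms finishes the proof.
\end{proof}

It remains to add up the phases. If $H\le6$, then $Q(t)\le t-1$ gives
$\Qbar(H)\le3$, and Lemma~\ref{lem:key} holds. Let $H\ge7$. Every phase that
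begins by slot $H$ has $T_l\le H+7\le2H$, so the terms $d_l\kappa_l/\theta$
of these phases sum to at most $M$.

For the grid terms, let $T^*=(\gamma/(\varepsilon C))^{2/(1-2\delta)}$, so
that $C(T^*)^{1/2-\delta}=\gamma/\varepsilon$. A phase with $T_l\ge T^*$ has
$d_l\ge\gamma/\varepsilon$ and contributes nothing. The others are bounded by
a geometric series with ratio at least $\sqrt2$:
\begin{align*}
\sum_{l\ge1}T_l\Bigl[\frac1{d_l}-\frac\varepsilon\gamma\Bigr]_+
\le\sum_{l:\,T_l<T^*}\frac{T_l^{1/2+\delta}}{C}
\le\frac{4(T^*)^{1/2+\delta}}{C}=\frac{4\varepsilon}{\gamma}T^*=G .
\end{align*}
Finally, a phase in which $\mathcal{G}_l$ fails has total deficit at most
$T_l$. Thus
\begin{align*}
\sum_{t=1}^HD(t)\le B+G+M,\qquad\text{where }
B=\sum_{l\ge1}T_l\,\ind\{\mathcal{G}_l^c\}\text{ and }
\EE\{B\}\le\sum_{l\ge1}\frac4{T_l}=1 .
\end{align*}
Lemma~\ref{lem:queue} with $(U,m)=(B+G,M)$ gives \eqref{eq:key1}, and with
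$(U,m)=(B,G+M)$ it gives \eqref{eq:key2}.\hfill$\square$

\section{Conclusion}
We proved the unknown-$\varepsilon$ theorem of~\cite{WAN} from one sample-path
comparison and the standard analysis of UCB. The proof shows that the
original algorithm already attains the $\Omega(1/\varepsilon^2)$ converse
of~\cite{WAN} up to a factor of order $\log^{1.5}(1/\varepsilon)$. We have
not revisited that converse or the known-$\varepsilon$ theorem, and our
proofs use neither. We leave open whether the logarithmic factor can be
removed.

\appendix[Proof of Corollary~\ref{cor:main}]
Apply \eqref{eq:key1} with $\gamma=2$, so that $\theta=\varepsilon/2$ and
$G=250000/\varepsilon^2$. Let $y=(2H)^{1/3}$. Since $T_l^{1/3}\ge2$, we have
$d_l=\lceil0.04\,T_l^{1/3}\rceil\le T_l^{1/3}/2$. For the phases with
$T_l\le2H$, we have $\kappa_l\le20\log y$ and
$\sum_lT_l^{1/3}\le y/(1-2^{-1/3})\le5y$. Hence
\begin{align*}
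M\le\frac{100\,y\log y}{\varepsilon},\qquad
\frac{3M^2}{2\theta H}=\frac{6M^2}{\varepsilon y^3}
\le\frac{60000\log^2y}{\varepsilon^3y}.
\end{align*}

\noindent\textbf{Case 1} ($y\le\varepsilon^{-2}$): The minimum in
\eqref{eq:key1} is at most the geometric mean of these two bounds, in which
the powers of $y$ cancel:
\begin{align*}
\frac{\sqrt{6\times10^6}\,\log^{1.5}y}{\varepsilon^2}
\le\frac{7000\log^{1.5}(1/\varepsilon)}{\varepsilon^2}.
\end{align*}

\noindent\textbf{Case 2} ($y>\varepsilon^{-2}$): Since
$\log y\le(4/e)\,y^{1/4}\le\frac32y^{1/4}$, the second bound is at most
$135000/(\varepsilon^3\sqrt y)\le135000/\varepsilon^2$.

The other terms of \eqref{eq:key1} sum to
$1+6/\varepsilon+250000/\varepsilon^2\le250007/\varepsilon^2$, so
\eqref{eq:cor} holds in both cases.\hfill$\square$

\end{document}
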